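\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\poly}{\mathrm{poly}}

\title{Can Exhaustive Search Be Avoided in Misspecified Sparse Linear Bandits?}
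\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{dong2023} showed that about $(d/\varepsilon)^s$ queries find an $O(\varepsilon)$-optimal action in an $\varepsilon$-misspecified linear bandit with an $s$-sparse parameter in $\R^d$. Their algorithm searches over all supports. Their lower bound becomes vacuous once an error of $s\varepsilon$ is allowed, which suggests that a modest loss in accuracy makes the search unnecessary. We show that it does not. Let $L=\min\{d,1/\varepsilon\}$ be large in terms of $s$. For every $2\le\kappa\le 2^{c\sqrt s}$, finding a $\kappa\varepsilon$-optimal action requires $d\cdot L^{\Omega(s/\log^2\kappa)}$ queries. For small $\varepsilon$, the query complexity is therefore $d^{\tilde\Theta(s)}$ for every error of the form $\poly(s)\varepsilon$, and algorithms with polynomially many queries must amplify the misspecification by $2^{\Omega(\sqrt s)}$. We also show that $L$ is the correct base of the exponential: $O_s(d\cdot L^{6s})$ non-adaptive queries give error $s^{O(\log s)}\varepsilon$. In particular, for fixed $s$ and $\varepsilon$, linearly many queries in $d$ give an amplification that depends on $s$ alone. Where both bounds apply, they match up to a factor $O(\log^2\kappa)$ in the exponent of $L$.
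\end{abstract}

\section{Introduction}

Linear features rarely describe the rewards of a bandit problem exactly. Suppose that they do so up to a uniform error $\varepsilon$. A learner can then hope to find a $\kappa\varepsilon$-optimal action, and we call $\kappa$ its \emph{amplification}. In dimension $d$, constant amplification requires exponentially many queries \citep{du2020}, while amplification $O(\sqrt d)$ is possible with polynomially many \citep{lattimore2020}.

\citet{dong2023} asked whether sparsity of the parameter improves this trade-off. For sparsity $s$, they obtained $\kappa=O(1)$ with about $\varepsilon^{-s}\binom ds$ queries, and $\kappa=O(\sqrt s)$ with $\tilde O(s)\binom ds$ queries. Both algorithms enumerate all supports. They also gave a lower bound of $\exp(\Omega(s/\kappa))$ for large $d$. On this basis they proposed a transition at $\kappa=s$, with exponential cost below it and polynomial cost above it. They regarded the factor $d^s$ in their bound as necessary, and the factor $\varepsilon^{-s}$ as removable.

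Two questions remain. Does a larger amplification, such as $s^{100}$, make exhaustive search unnecessary? And is the exponential cost caused by the dimension or by the accuracy? We answer both. Below, $L=\min\{d,1/\varepsilon\}$.

\paragraph{Contribution.}
\begin{itemize}
\item We prove that amplification $\kappa$ requires $d\cdot L^{\Omega(s/\log^2\kappa)}$ queries when $L$ is large and $\kappa\le 2^{c\sqrt s}$ (Theorem~\ref{thm:lower}). The exponent decays like $1/\log^2\kappa$, whereas it decays like $1/\kappa$ for the usual instances built from nearly orthogonal sparse vectors. For $\varepsilon\le 1/d$, exhaustive search is thus optimal up to logarithmic factors in the exponent at every polynomial or quasi-polynomial amplification. There is no transition at $\kappa=s$, and a polynomial number of queries forces $\kappa\ge 2^{\Omega(\sqrt s)}$.

\item We give a non-adaptive algorithm with $O_s(d\,\varepsilon^{-6s})$ queries and amplification $s^{O(\log s)}$, for arbitrary features in the Euclidean unit ball (Theorem~\ref{thm:upper}). So the factor $d^s$ can be replaced by $d$. By the lower bound, one can remove either $d^s$ or $\varepsilon^{-s}$, but not both.

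\item We identify the amplification at which $O(d)$ queries become sufficient. It lies between $\Gamma(s)$ and $10\,\Gamma(2s)$, where $\Gamma$ is an extremal constant of inclusion--exclusion formulas (Section~\ref{sec:threshold}).
\end{itemize}

The main new tool is an entrywise approximation of the $N\times N$ identity matrix, to accuracy $\rho$, by a product of inner dimension $N^{1/t}$ in which one factor has only $O(t\log^2(1/\rho))$ nonzero entries per column (Lemma~\ref{lem:identity}).

\section{Related work}

\paragraph{Misspecified bandits and reinforcement learning}
The reduction from searching for a hidden index is due to \citet{du2020}. Learning from a core set of actions follows \citet{lattimore2020}, and our greedy choice of that set is in the spirit of the eluder dimension \citep{russo2013}. \citet{du2024} extended the results of \citet{dong2023} to $Q$-learning with sparse features, again with $(d/\varepsilon)^{O(s)}$ samples. Bandits are the horizon-one case of their model.

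\paragraph{Sparse regression and sparse sketches}
\citet{kelner2023} studied a Euclidean relative of our question: how large must a dictionary be in order to correlate with every sparse vector under a given covariance? They obtained dictionaries of size linear in the dimension, at the price of a factor $(\text{condition number})^{O(s)}$. Theorem~\ref{thm:upper} has a similar form, but it concerns the uniform norm and assumes no conditioning. Approximations of the identity also underlie deterministic point-query sketches, which \citet{nelson2012} built from incoherent matrices. A substantially compressing matrix with coherence $\rho$ needs $\Omega(1/\rho)$ nonzero entries in some column \citep{nelson2013}. We avoid this obstacle by using two different factors.

\paragraph{Cancellation of errors by signed weights}
Our construction combines pairwise independent sampling \citep{chor1989} and entrywise powers of a Gram matrix \citep{alon2009} with an alternating sum that cancels sampling errors. The idea of such cancellation is familiar from jackknife and bootstrap bias correction (see \citealp{jiao2020}) and from weighted pseudorandom generators \citep{braverman2018}.

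\paragraph{Intersection patterns and inclusion--exclusion}
The analysis of our algorithm uses the delta-system theorem of \citet{furedi1983}. The constant $\Gamma$ is the dual form of a quantity studied by \citet{goaoc2015}, who proved a quasi-polynomial upper bound and a nearly quadratic lower bound. We include a short proof of the upper bound that we need, by a halving argument similar to that of \citet{wigderson2016}.

\section{Preliminary}

Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. Constants in $O_s(\cdot)$ may depend on $s$, and $\tilde\Theta(\cdot)$ hides powers of $\log s$. We assume throughout that $d\ge 2s$ and $0<\varepsilon\le1$.

We use the model of \citet{dong2023}. The learner knows a finite set $\cA\subset\R^d$ of actions with $\norm a_2\le1$. Call $\theta\in\R^d$ \emph{admissible} if $\norm\theta_0\le s$ and $\norm\theta_2\le1$. A query to $a\in\cA$ returns a deterministic reward $r_a$. For some unknown admissible $\theta^*$, these rewards satisfy
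\[
|r_a-\ip{a,\theta^*}|\le\varepsilon\qquad\text{for all }a\in\cA .
\]
An action $\hat a$ is \emph{$\Delta$-optimal} if $r_{\hat a}\ge\max_a r_a-\Delta$.

\begin{definition}
For $\kappa\ge1$, let $Q=Q(d,s,\varepsilon,\kappa)$ be the least number of queries with which some algorithm returns a $\kappa\varepsilon$-optimal action with probability at least $2/3$ on every instance. The algorithm may be adaptive and randomized, and its computation is unrestricted.
\end{definition}

If $\kappa\varepsilon<1$, the instance $\cA=\{e_1,\dots,e_d\}$ with $\theta^*\in\cA$ shows that $Q=\Omega(d)$.\footnote{This instance also shows that the guarantee for general features in Section~7 of \citet{dong2023}, whose query count depends only logarithmically on $d$, cannot hold as stated.}

\section{Main Results}

We present the upper bounds in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:combined} combines them.

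\subsection{An Algorithm with Linear Dependence on $d$}\label{sec:upper}

The algorithm queries a set of actions on which any two substantially different sparse parameters can be told apart. Let $\mathcal V=\{v\in\R^d:\norm v_0\le 2s,\ \norm v_2\le2\}$. We call $\cB\subseteq\cA$ a \emph{$\tau$-core set} if, for every $v\in\mathcal V$,
\[
|\ip{b,v}|\le2\varepsilon\ \text{ for all }b\in\cB
\qquad\Longrightarrow\qquad
|\ip{a,v}|\le\tau\ \text{ for all }a\in\cA .
\]

\begin{lemma}\label{lem:core}
After querying a $\tau$-core set $\cB$, one can return a $2(\tau+\varepsilon)$-optimal action.
\end{lemma}
\begin{proof}
Choose an admissible $\hat\theta$ with $|r_b-\ip{b,\hat\theta}|\le\varepsilon$ for all $b\in\cB$. One exists, since $\theta^*$ qualifies. Applying the definition to $v=\hat\theta-\theta^*$ gives $|r_a-\ip{a,\hat\theta}|\le\tau+\varepsilon$ for all $a\in\cA$. Return a maximizer of $\ip{a,\hat\theta}$.
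\end{proof}

We first record the cost of exhaustive search. A standard net argument removes $\varepsilon$ from the bound of \citet{dong2023} while keeping the amplification constant.

\begin{proposition}\label{prop:brute}
If $\kappa\ge10$, then $Q\le(5d)^{2s}$.
\end{proposition}
\begin{proof}
For each set $M$ of $2s$ coordinates, consider the seminorm $p(v)=\max_{a\in\cA}|\ip{a,v}|$ on $\R^M$. Modulo its kernel, its unit sphere has a $1/2$-net of at most $5^{2s}$ points. For each net point $v_0$, put in $\cB$ an action with $|\ip{a,v_0}|=1$. Then $p(v)\le2\max_{b\in\cB}|\ip{b,v}|$ for every $2s$-sparse $v$. Hence $\cB$ is a $4\varepsilon$-core set, and Lemma~\ref{lem:core} applies.
\end{proof}

To do better, we add an action to the core set only when it is needed. After rounding, an action in the Euclidean ball has few nonzero coordinates. If many more than $d$ actions are added, their supports must overlap in a regular pattern. Inclusion--exclusion then recovers the value of a late action from the values of earlier ones, so that action was not needed. The loss in this step is measured by the following constant.

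An \emph{intersection-closed cover} of a finite set $V$ is a family $\cJ$ of subsets of $V$, with union $V$, such that $J\cap J'\in\cJ$ for all $J,J'\in\cJ$. For $w\in\R^V$ and $J\subseteq V$, write $w(J)=\sum_{j\in J}w_j$.

\begin{definition}
For $\sigma\ge1$, let $\Gamma(\sigma)$ be the supremum of $|w(V)|$ over all sets $V$ with $|V|\le\sigma$, all intersection-closed covers $\cJ$ of $V$, and all $w\in\R^V$ with $|w(J)|\le1$ for every $J\in\cJ$.
\end{definition}

\begin{lemma}\label{lem:gamma}
We have $1\le\Gamma(\sigma)\le(2\sigma)^{\log\sigma}$.
\end{lemma}

The proof is in Appendix~\ref{app:gamma}. The regular pattern is supplied by the following part of F\"uredi's theorem.

\begin{theorem}[\citealp{furedi1983}]\label{thm:furedi}
For each integer $\sigma\ge1$ there is $c_\sigma>0$ with the following property. For every finite family $\cF$ of $\sigma$-element sets, there are a subfamily $\cF^*$ with $|\cF^*|\ge c_\sigma|\cF|$, disjoint sets $X_1,\dots,X_\sigma$, and a family $\cJ$ of subsets of $[\sigma]$ that is closed under intersection, such that every $S\in\cF^*$ has exactly one element in each $X_i$ and satisfies
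\[
\Big\{\{i: S\cap S'\cap X_i\ne\emptyset\}\ :\ S'\in\cF^*\setminus\{S\}\Big\}=\cJ .
\]
\end{theorem}

\begin{algorithm}[htb]
\caption{Greedy Core Set}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} action set $\cA$, sparsity $s$, misspecification level $\varepsilon$.
\STATE \textbf{Initialize:} $\cB\leftarrow\emptyset$ and $\tau\leftarrow(3\Gamma(2s)+1)\varepsilon$.
\WHILE{some $a\in\cA$ and $v\in\mathcal V$ satisfy $|\ip{a,v}|>\tau$ and $|\ip{b,v}|\le2\varepsilon$ for all $b\in\cB$}
\STATE Add $a$ to $\cB$.
\ENDWHILE
\STATE Query every $b\in\cB$, and find an admissible $\hat\theta$ with $|r_b-\ip{b,\hat\theta}|\le\varepsilon$ for all $b\in\cB$.
\STATE \textbf{Output:} an action that maximizes $\ip{a,\hat\theta}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:greedy} makes at most $C_s\,d\,\varepsilon^{-6s}$ queries, where $C_s$ depends only on $s$. It returns a $\kappa_s\varepsilon$-optimal action, where
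\[
\kappa_s:=10\,\Gamma(2s)\le10\,(4s)^{\log(2s)} .
\]
\end{theorem}

\begin{proof}
Since $\tau>2\varepsilon$, no action is added twice, so the loop ends. At that point $\cB$ is a $\tau$-core set. By Lemma~\ref{lem:core}, the error is at most $(6\Gamma(2s)+4)\varepsilon\le\kappa_s\varepsilon$.

It remains to bound $|\cB|$. Let $(a_1,v_1),\dots,(a_N,v_N)$ be the pairs found by the loop, in order. Put $\sigma=2s$. For each $x\in[N]$, choose a set $S_x\subseteq[d]$ of size exactly $\sigma$ that contains the support of $v_x$.

\emph{Step 1: rounding.} Let $\eta=\varepsilon/(2\sqrt\sigma)$ and $G=\eta\mathbb Z\cap[-1,1]$, so that $|G|\le3/\eta$. Round each coordinate of $a_x$ toward zero to an element of $G$, and call the result $\bar a_x$. Since $\norm{a_x}_2\le1$, this vector has at most $\eta^{-2}$ nonzero coordinates. Since $\norm{v_x}_1\le2\sqrt\sigma$, rounding changes each inner product with $v_x$ by at most $\varepsilon$. Therefore
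\begin{equation}\label{eq:ladder}
|\ip{\bar a_x,v_x}|>3\Gamma(\sigma)\varepsilon,
\qquad
|\ip{\bar a_y,v_x}|\le3\varepsilon\quad\text{for }y<x .
\end{equation}

\emph{Step 2: making the coordinates consistent.} Mark each $j\in[d]$ independently with probability $\eta^2/2$, and give each marked coordinate an independent uniform label $\alpha_j\in G$. Say that $x$ \emph{survives} if
\begin{itemize}
\item every $j\in S_x$ is marked and has $\alpha_j=\bar a_x(j)$, and
\item every $j\notin S_x$ with $\bar a_x(j)\ne0$ is unmarked.
\end{itemize}
These events are independent, and their probabilities are at least $(\eta^3/6)^\sigma$ and $1/2$. Fix an outcome with at least $\frac12(\eta^3/6)^\sigma N$ survivors.

Let $x$ and $y$ be survivors, possibly equal. A coordinate in $S_x\setminus S_y$ is marked, so $\bar a_y$ vanishes there. Hence
\begin{equation}\label{eq:trace}
\ip{\bar a_y,v_x}=\sum_{j\in S_x\cap S_y}\alpha_jv_x(j).
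\end{equation}
By \eqref{eq:ladder}, \eqref{eq:trace} and $\Gamma(\sigma)\ge1$, distinct survivors have distinct sets $S_x$.

\emph{Step 3: inclusion--exclusion.} Apply Theorem~\ref{thm:furedi} to the sets of the survivors, and suppose that $|\cF^*|>d$. For each $i\in[\sigma]$, two members of $\cF^*$ then share their element of $X_i$. Thus $\cJ$ covers $[\sigma]$.

Let $x$ be the last survivor with $S_x\in\cF^*$. The intersections of $S_x$ with the other members of $\cF^*$ form an intersection-closed cover of $S_x$. Put $w_j=\alpha_jv_x(j)$ for $j\in S_x$. By \eqref{eq:ladder} and \eqref{eq:trace}, every set $J$ in this cover has $|w(J)|\le3\varepsilon$. The definition of $\Gamma$ gives
\[
|\ip{\bar a_x,v_x}|=|w(S_x)|\le3\Gamma(\sigma)\varepsilon ,
\]
which contradicts \eqref{eq:ladder}. So $|\cF^*|\le d$, and $N\le2c_\sigma^{-1}(6/\eta^3)^\sigma d=C_s\,d\,\varepsilon^{-6s}$.
\end{proof}

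For fixed $s$, this gives an $O(\varepsilon)$-optimal action with the optimal dependence on $d$. The constant $C_s$ is very large, and we make no claim about running time.

\subsection{Lower bound}\label{sec:lower}

We now show that the exponential dependence on $s$ cannot be removed from $d$ and $1/\varepsilon$ at the same time. We start with the reduction of \citet{du2020}.

\begin{lemma}\label{lem:needle}
Suppose that $a_1,\dots,a_N$ lie in the unit ball of $\R^d$, that $\theta_1,\dots,\theta_N$ are admissible, and that
\[
\ip{a_y,\theta_y}>\kappa\varepsilon\quad\text{for all }y,
\qquad
|\ip{a_x,\theta_y}|\le\varepsilon\quad\text{for all }x\ne y .
\]
Then $Q\ge2N/3-1$.
\end{lemma}
\begin{proof}
Choose $y$ uniformly at random. Give $a_y$ the reward $\ip{a_y,\theta_y}$ and every other action the reward $0$. This is a valid instance with $\theta^*=\theta_y$, and only $a_y$ is $\kappa\varepsilon$-optimal. Fix the random choices of the algorithm. When all answers are $0$, its queries and its output involve at most $Q+1$ actions. It fails unless $a_y$ is one of them. Thus $(Q+1)/N\ge2/3$.
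\end{proof}

The usual choice takes $\theta_y$ proportional to $a_y$, with nearly disjoint supports. Sparsity $s$ then buys a ratio of only about $s$ between the diagonal and off-diagonal inner products. We keep the parameters sparse but allow dense, signed actions. This makes a ratio exponential in $\sqrt s$ possible.

\begin{lemma}\label{lem:identity}
Let $k\ge2$ be a power of two, and let $m,h,\ell$ be positive integers. There is a positive integer $n_0\le(k^2m)^h$, divisible by $k$, with the following property. For every positive multiple $n$ of $n_0$, there are a set $\cX$ with $|\cX|\ge\frac12e^{n/8}$ and vectors $\phi_x,\psi_x\in\R^{d_0}$ for $x\in\cX$, where $d_0=hm\,2^{n/k}$, such that
\[
\norm{\phi_x}_\infty\le1,\qquad\norm{\psi_x}_1\le1,\qquad\norm{\psi_x}_0=hm,\qquad 2^h\ip{\phi_x,\psi_x}=1,
\]
and
\[
2^h\,|\ip{\phi_x,\psi_y}|\ \le\ 2^{-\ell}+\Big(\frac{\ell k}{m}\Big)^{h/2}\qquad\text{for all }x\ne y .
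\]
\end{lemma}

The full proof is in Appendix~\ref{app:identity}. The idea is as follows. The set $\cX$ is a code in $\{\pm1\}^n$ on which $(\ip{x,y}/n)^\ell$ is close to the identity matrix. Each nonzero coordinate of $\psi_y$ records a $1/k$ fraction of the bits of $y$, and these bits give an estimate of $\ip{x,y}/n$. Averaging the $\ell$-th powers of $m$ such estimates leaves an error that is only polynomially small in $m$. We therefore arrange the bits in an $h$-dimensional array, sample along each direction, and combine the estimates by inclusion--exclusion. The sparsities of the $h$ directions add, while their errors multiply.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$ and $s\ge2^{14}\log^2\kappa$. Suppose that $L=\min\{d,1/\varepsilon\}$ satisfies $\log L\ge s^{13\log\kappa}$. Then
\[
Q(d,s,\varepsilon,\kappa)\ \ge\ d\cdot L^{\,s/(2^{13}\log^2\kappa)} .
\]
\end{theorem}

\begin{proof}
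\emph{Parameters.} Let $h=\ell=\lceil\log\kappa\rceil+2$. Then $4\kappa\le2^h\le8\kappa$ and $h\le4\log\kappa$. Let $k$ be the largest power of two with $4kh^2\le s$, and let $m=4kh$. Then $hm\le s$ and
\begin{equation}\label{eq:params}
k\ge\frac{s}{8h^2}\ge\frac{s}{128\log^2\kappa}\ge128,
\qquad
2^{-\ell}+\Big(\frac{\ell k}m\Big)^{h/2}=2^{1-h}\le\frac1{2\kappa}.
\end{equation}
We have $n_0\le s^{3h}\le s^{12\log\kappa}\le\log L$, so some multiple $n$ of $n_0$ satisfies $\frac14\log L\le n/k\le\frac12\log L$. For this $n$, Lemma~\ref{lem:identity} gives
\[
d_0\le s\sqrt L\le L,\qquad|\cX|\ge\tfrac12L^{k/32}.
\]

\emph{The instance.} Define
\[
a_x=\phi_x/\sqrt{d_0},\qquad\theta_y=2\kappa\varepsilon\,2^h\sqrt{d_0}\,\psi_y .
\]
Then $\norm{a_x}_2\le1$. Each $\theta_y$ is $s$-sparse, and $\varepsilon\le1/L$ gives $\norm{\theta_y}_2\le16\kappa^2/\sqrt L\le1$. Moreover, $\ip{a_y,\theta_y}=2\kappa\varepsilon$, and \eqref{eq:params} gives $|\ip{a_x,\theta_y}|\le\varepsilon$ for $x\ne y$.

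Place $\lfloor d/d_0\rfloor\ge d/(2L)$ copies of this system on disjoint blocks of coordinates of $\R^d$. Inner products between different copies vanish. Since $k\ge128$, Lemma~\ref{lem:needle} applies with
\[
N\ \ge\ \tfrac14\,d\,L^{k/32-1}\ \ge\ \tfrac14\,d\,L^{k/64+1}\ \ge\ 3\,d\,L^{k/64}.
\]
Hence $Q\ge d\,L^{k/64}$, and the bound on $k$ in \eqref{eq:params} completes the proof.
\end{proof}

\begin{remark}[Coordinatewise bounded features]
Sparse bandits are often normalized by $\norm a_\infty\le1$ and $\norm{\theta^*}_1\le1$. In that model the factors $\sqrt{d_0}$ can be omitted, and the same proof gives Theorem~\ref{thm:lower} with $L=d$ whenever $\varepsilon\le1/(16\kappa^2)$. So $d^{\Omega(s/\log^2\kappa)}$ queries are needed even for fixed $\varepsilon$. The Euclidean bound in Theorem~\ref{thm:upper} therefore cannot be replaced by a coordinatewise one.
\end{remark}

\begin{remark}[Sparse sketches]
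Let $\Psi$ be the matrix with columns $\psi_y$, and let $N=|\cX|$. With $h,\ell,m$ as above, $2^h\ip{\phi_x,\Psi z}$ estimates the coordinate $z_x$ of any $z\in\R^N$ to within $\norm z_1/(2\kappa)$. Taking $k=\Theta(t)$ and $n$ large gives a deterministic point-query sketch with at most $N^{1/t}$ rows and $O(t\log^2\kappa)$ nonzero entries per column.
\end{remark}

\subsection{The query complexity}\label{sec:combined}

\begin{corollary}\label{cor:main}
Let $c=2^{-13}$. In (i) and (ii), assume that $\kappa\le2^{\sqrt s/128}$ and $\log L\ge s^{13\log\kappa}$.
\begin{enumerate}
\item[(i)] If $\kappa\ge10$ and $\varepsilon\le1/d$, then
\[
d^{\,cs/\log^2\kappa}\ \le\ Q\ \le\ (5d)^{2s}.
\]
\item[(ii)] If $\kappa\ge\kappa_s$, then, whatever the relative sizes of $d$ and $1/\varepsilon$,
\[
d\cdot L^{\,cs/\log^2\kappa}\ \le\ Q\ \le\ O_s\big(d\cdot L^{6s}\big).
\]
\item[(iii)] Let $t\ge1$ and $s\ge2^{14}t$. Suppose that an algorithm has amplification $\kappa(s)$ and makes at most $F(s)(d/\varepsilon)^t$ queries for all $d$ and $\varepsilon$, where $F$ is any function. Then $\kappa(s)>2^{\sqrt{s/t}/128}$.
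\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds in (i) and (ii) follow from Theorem~\ref{thm:lower}. The upper bounds follow from Proposition~\ref{prop:brute} when $L=d$, and from Theorem~\ref{thm:upper} when $L=1/\varepsilon$. For (iii), take $\varepsilon=1/d$ and $\kappa=2^{\sqrt{s/t}/128}$. For large $d$, Theorem~\ref{thm:lower} gives $Q\ge d^{1+2t}>F(s)d^{2t}$.
\end{proof}

\citet{dong2023} considered errors $s^\delta\varepsilon$. By (i), for every fixed $\delta>0$ and large $s$, the query complexity is $d^{\tilde\Theta(s)}$ when $d$ is large and $\varepsilon\le1/d$. It is still $d^{s^{1-o(1)}}$ for amplification $2^{s^{o(1)}}$. By (ii), the query complexity at amplification $\kappa_s$ is $d\cdot L^{\tilde\Theta(s)}$ for large $s$ and $L$.

\section{When Are Linearly Many Queries Enough?}\label{sec:threshold}

The constant $\Gamma$ entered Theorem~\ref{thm:upper} through the analysis of one algorithm. We now show that it constrains every algorithm. The proof realizes a prescribed intersection pattern by a product construction, as is customary for set systems with restricted intersections (cf.\ \citealp{furedi1983}).

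\begin{theorem}\label{thm:threshold}
Fix $s$ and $1\le\kappa<\Gamma(s)$. There are $\gamma,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, we have $Q(d,s,\varepsilon,\kappa)=\Omega(d^{1+\gamma})$ as $d\to\infty$.
\end{theorem}
\begin{proof}
Choose $V$, $\cJ$ and $w$ as in the definition of $\Gamma(s)$, with $w(V)>\kappa$. Then $V\notin\cJ$, so $M=|\cJ|\ge2$. For an integer $q$, a vector $x\in[q]^{\cJ}$ and $j\in V$, let $x^{(j)}$ be the restriction of $x$ to $\{J\in\cJ:j\notin J\}$. Because $\cJ$ covers $V$, this restriction takes at most $q^{M-1}$ values. Use one coordinate for each pair $(j,x^{(j)})$, so that there are at most $sq^{M-1}$ coordinates. Set
\[
a_x=\frac1{\sqrt s}\sum_{j\in V}e_{(j,x^{(j)})},
\qquad
\theta_y=\varepsilon\sqrt s\sum_{j\in V}w_j\,e_{(j,y^{(j)})} .
\]
The parameters are admissible when $\varepsilon\le\varepsilon_0:=1/(\sqrt s\,\norm w_2)$, and $\ip{a_y,\theta_y}=\varepsilon w(V)>\kappa\varepsilon$.

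For $x\ne y$, we have $x^{(j)}=y^{(j)}$ exactly when $j$ belongs to $\bigcap_{J:\,x_J\ne y_J}J$. This intersection is a member of $\cJ$, so $|\ip{a_x,\theta_y}|\le\varepsilon$. Apply Lemma~\ref{lem:needle} with $N=q^M$ and $q=\lfloor(d/s)^{1/(M-1)}\rfloor$. The claim follows with $\gamma=1/(M-1)$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:threshold}, the threshold amplification for $O_{s,\varepsilon}(d)$ queries lies between $\Gamma(s)$ and $10\,\Gamma(2s)$.

By linear programming duality, $\Gamma(s)$ is the worst case, over set systems with at most $s$ nonempty Venn regions, of the least $\ell_1$-norm of an inclusion--exclusion formula. \citet[Theorem~1.2]{goaoc2015} showed that, for each $\beta>0$, this is $\Omega(s^{2-\beta})$ for arbitrarily large $s$. Thus linearly many queries cannot give error $O(s\varepsilon)$ in general, even when $\varepsilon$ is fixed.

\section{Conclusions}

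With small misspecification and a large dimension, exhaustive search over supports is essentially unavoidable, even if the error may be amplified by $2^{s^{o(1)}}$. Once a quasi-polynomial amplification is allowed, the base of the exponential is $\min\{d,1/\varepsilon\}$, and the remaining dependence on the dimension is linear.

Three questions remain open. The first is to close the gap of $\log^2\kappa$ in the exponent. In particular, we do not know whether some amplification depending only on $s$ is achievable with $F(s)\poly(d/\varepsilon)$ queries. The second is to determine the complexity in moderate dimension, since Theorem~\ref{thm:lower} needs $L$ to be very large in terms of $s$. The third is to find the exponent of $d$ when $\varepsilon$ is fixed and $\kappa<\Gamma(s)$.

\appendix

\section{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

We choose the sampling sets, prove an inequality that controls the cancellation, and then define the vectors.

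\subsection{The sampling sets}

Let $p$ be the least positive integer with $k^{p-1}\ge m$, and let $U=\F_k^p$. Then $|U|\le k^2m$. Choose $m$ distinct vectors in $U$ with first coordinate $1$, and let $U_1,\dots,U_m$ be the kernels of the corresponding linear forms. Any two of these forms are linearly independent. Hence $|U_i|=|U|/k$, and $|U_i\cap U_{i'}|=|U|/k^2$ for $i\ne i'$. Under the uniform measure on $U$, the functions $\chi_i=k\mathbf 1_{U_i}-1$ therefore satisfy
\begin{equation}\label{eq:orth}
\E\chi_i=0,\qquad\E\chi_i^2=k-1,\qquad\E\chi_i\chi_{i'}=0\quad(i\ne i').
\end{equation}

For a function $g:U^h\to[-1,1]$, a set $T\subseteq[h]$ and an index vector $\mathbf i=(i_1,\dots,i_h)\in[m]^h$, define
\begin{equation}\label{eq:W}
W_T(g,\mathbf i)
=\E_u\big[g(u)\,\big|\,u_j\in U_{i_j}\text{ for all }j\in T\big]
=\E_u\Big[g(u)\prod_{j\in T}\big(1+\chi_{i_j}(u_j)\big)\Big],
\end{equation}
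where $u$ is uniform in $U^h$. This number lies in $[-1,1]$, and $W_\emptyset$ is the mean of $g$. From now on, $\mathbf i$ is uniform in $[m]^h$.

\subsection{The cancellation inequality}

\begin{lemma}\label{lem:cancel}
For all integers $h,\ell\ge0$ and every $g:U^h\to[-1,1]$,
\[
\E_{\mathbf i}\Big|\sum_{T\subseteq[h]}(-1)^{|T|}\,W_T(g,\mathbf i)^\ell\Big|\ \le\ \Big(\frac{\ell k}m\Big)^{h/2},
\]
with the convention $0^0=1$.
\end{lemma}

\begin{proof}
Put $\lambda=k/m$. We use induction on $\ell$, for all $h$ and $g$ at once. For $\ell=0$, both sides equal $1$ if $h=0$, and both equal $0$ otherwise.

Let $\ell\ge1$. For $A\subseteq[h]$, put
\[
c_A=\E_u\Big[g(u)\prod_{j\in A}\chi_{i_j}(u_j)\Big].
\]
This depends on $\mathbf i$ only through $\mathbf i_A=(i_j)_{j\in A}$. By \eqref{eq:orth}, the products $\prod_{j\in A}\chi_{i_j}(u_j)$, indexed by all pairs $(A,\mathbf i_A)$, are orthogonal and have squared norms $(k-1)^{|A|}\le k^{|A|}$. There are $m^{|A|}$ choices of $\mathbf i_A$. Bessel's inequality therefore gives
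\begin{equation}\label{eq:bessel}
\sum_{A\subseteq[h]}\lambda^{-|A|}\,\E_{\mathbf i}\,c_A^2\ \le\ \E_u\,g(u)^2\ \le\ 1 .
\end{equation}

Expanding the product in \eqref{eq:W} gives $W_T=\sum_{A\subseteq T}c_A$. Substitute this for one of the $\ell$ factors of $W_T^\ell$ and exchange the sums:
\begin{equation}\label{eq:leibniz}
\sum_{T\subseteq[h]}(-1)^{|T|}W_T^\ell
=\sum_{A\subseteq[h]}(-1)^{|A|}c_A\sum_{T'\subseteq[h]\setminus A}(-1)^{|T'|}W_{A\cup T'}^{\ell-1}.
\end{equation}

Fix $A$ and $\mathbf i_A$, which also fixes $c_A$. Average $g$ over $u_j\in U_{i_j}$ for all $j\in A$. The result is a function $g'$ of the other $h-|A|$ variables, with values in $[-1,1]$. For $T'\subseteq[h]\setminus A$, we have $W_{A\cup T'}(g,\mathbf i)=W_{T'}(g',\mathbf i_{[h]\setminus A})$. By induction, the mean absolute value of the inner sum in \eqref{eq:leibniz}, over the remaining indices, is at most $((\ell-1)\lambda)^{(h-|A|)/2}$.

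The Cauchy--Schwarz inequality and \eqref{eq:bessel} now yield
\begin{align*}
\E_{\mathbf i}\Big|\sum_T(-1)^{|T|}W_T^\ell\Big|
&\le\sum_A\big(\E_{\mathbf i}|c_A|\big)\,\big((\ell-1)\lambda\big)^{(h-|A|)/2}\\
&\le\Big(\sum_A\lambda^{-|A|}\,\E_{\mathbf i}\,c_A^2\Big)^{1/2}
\Big(\sum_A\lambda^{|A|}\big((\ell-1)\lambda\big)^{h-|A|}\Big)^{1/2}
\ \le\ (\ell\lambda)^{h/2}.\qedhere
\end{align*}
\end{proof}

\subsection{The vectors}

Let $n_0=|U|^h$, which is divisible by $k$ and is at most $(k^2m)^h$. Write $n=bn_0$, and index the positions of a string in $\{\pm1\}^n$ by $U^h\times[b]$.

\paragraph{The code.}
Let $\cX\subseteq\{\pm1\}^n$ be a maximal set in which $|\ip{x,y}|\le n/2$ for all $x\ne y$. For each fixed $y$, Hoeffding's inequality shows that at most a $2e^{-n/8}$ fraction of all strings $x$ have $|\ip{x,y}|>n/2$. By maximality, these sets of strings cover the cube as $y$ ranges over $\cX$. Hence $|\cX|\ge\frac12e^{n/8}$.

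For any two strings $x,y$, define $g_{xy}:U^h\to[-1,1]$ by
\[
g_{xy}(u)=\frac1b\sum_{\beta\in[b]}x_{u,\beta}\,y_{u,\beta}.
\]
Its mean is $\ip{x,y}/n$.

\paragraph{The sparse vectors.}
For $j\in[h]$ and $i\in[m]$, let $P_{j,i}=\{(u,\beta):u_j\in U_i\}$. This is a set of $n/k$ positions. Index the coordinates of $\R^{d_0}$ by triples $(j,i,z)$ with $z\in\{\pm1\}^{P_{j,i}}$. There are $d_0=hm\,2^{n/k}$ such triples. Define
\[
\psi_y(j,i,z)=\frac{2^{-j}}m\,\mathbf 1\big\{z=y|_{P_{j,i}}\big\}.
\]
Then $\norm{\psi_y}_0=hm$ and $\norm{\psi_y}_1=\sum_{j=1}^h2^{-j}\le1$.

\paragraph{The dense vectors.}
If $j\in T$ and $i_j=i$, then $W_T(g_{xy},\mathbf i)$ is an average of the products $x_{u,\beta}\,y_{u,\beta}$ over a subset of $P_{j,i}$. It therefore depends on $y$ only through $y|_{P_{j,i}}$. So we may define
\[
\phi_x(j,i,z)=2^{j-h}\sum_{\substack{\emptyset\ne T\subseteq[h]\\ \min T=j}}(-1)^{|T|+1}\;
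\E_{\mathbf i}\big[W_T(g_{xy},\mathbf i)^\ell\,\big|\,i_j=i\big],
\]
where $y\in\{\pm1\}^n$ is any string that extends $z$. The sum has $2^{h-j}$ terms, each in $[-1,1]$. Hence $\norm{\phi_x}_\infty\le1$.

\paragraph{The inner products.}
Summing over $j$ and $i$ gives
\[
2^h\ip{\phi_x,\psi_y}
=\sum_{\emptyset\ne T\subseteq[h]}(-1)^{|T|+1}\,\E_{\mathbf i}\,W_T(g_{xy},\mathbf i)^\ell
=\Big(\frac{\ip{x,y}}n\Big)^{\ell}-\E_{\mathbf i}\sum_{T\subseteq[h]}(-1)^{|T|}\,W_T(g_{xy},\mathbf i)^\ell .
\]
If $x=y$, every $W_T$ equals $1$. Since $h\ge1$, the last sum vanishes, and the value is $1$. If $x$ and $y$ are distinct members of $\cX$, the first term has absolute value at most $2^{-\ell}$. By Lemma~\ref{lem:cancel}, the second has absolute value at most $(\ell k/m)^{h/2}$. This proves Lemma~\ref{lem:identity}. \qed

\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}

A one-element set shows that $\Gamma(\sigma)\ge1$, with equality for $1\le\sigma<2$. It suffices to prove that $\Gamma(\sigma)\le2\sigma\,\Gamma(\sigma/2)$ for $\sigma\ge2$, since $\lfloor\log\sigma\rfloor$ iterations then give the lemma. Let $V$, $\cJ$ and $w$ be as in the definition of $\Gamma(\sigma)$.

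\begin{itemize}
\item Case 1: some $J_0\in\cJ$ has $|J_0|\ge\sigma/2$. The sets $J\setminus J_0$, for $J\in\cJ$, form an intersection-closed cover of $V\setminus J_0$. They satisfy $|w(J\setminus J_0)|=|w(J)-w(J\cap J_0)|\le2$. Since $|V\setminus J_0|\le\sigma/2$,
\[
|w(V)|\le1+2\Gamma(\sigma/2)\le2\sigma\,\Gamma(\sigma/2).
\]

\item Case 2: every member of $\cJ$ has fewer than $\sigma/2$ elements. For $j\in V$, let $J_j$ be the smallest member that contains $j$, and let $C_j=\{j':J_{j'}=J_j\}\subseteq J_j$. The distinct sets $C_j$ partition $V$.

If $j'\in J_j\setminus C_j$, then $J_{j'}$ is a proper subset of $J_j$, so it contains no element of $C_j$. Thus the members of $\cJ$ contained in $J_j\setminus C_j$ form an intersection-closed cover of that set. Consequently,
\[
|w(C_j)|\le|w(J_j)|+|w(J_j\setminus C_j)|\le1+\Gamma(\sigma/2).
\]
Summing over at most $\sigma$ classes gives $|w(V)|\le2\sigma\,\Gamma(\sigma/2)$. \qed
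\end{itemize}

\end{document}
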